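\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Differential Privacy Guarantees in Small Area Estimation\\ with Unknown Variance Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Das and Drechsler showed that a posterior draw from the Fay-Herriot model satisfies R\'enyi differential privacy if the variance components are public and either the sampling variances are equal or the model has only an intercept. We remove these restrictions. Let $\rho_0$ be the zero-concentrated privacy loss of perturbing each direct estimate with Gaussian noise whose variance is its sampling variance. Under the uniform prior on the model variance, and for arbitrary covariates, one exact posterior draw of all $m$ area means and all hyperparameters has loss at most $\kappa\rho_0$. The factor $\kappa$ is controlled by the ratio $\tau$ of the largest to the smallest sampling variance. It is at most $2/(2-\tau)$ for $\tau<2$, of order at most $m^{1/3}$ for $\tau=2$, and of order at most $m$ for $\tau>2$. The constant and both rates are sharp, and no fixed prior with full support avoids the linear growth. We then give a modified sampler that has loss at most $\rho_0$ for every design and every $\tau$. It estimates the model variance by reusing the random numbers of the posterior draw, and under the model its total mean squared distance from a draw at the true model variance is bounded in $m$. Finally, we extend both guarantees to sampling variances computed from the confidential records, so that no variance estimate has to be declared an invariant.
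\end{abstract}

\section*{Statement of Significance}
A small area model decides how far to pull each local survey estimate toward a regression prediction by comparing two variances. Both are usually estimated from confidential responses, whereas the existing privacy guarantee for the model treats them as public. We give guarantees that account for their estimation. Learning the between-area variance in the standard Bayesian way costs little privacy when the areas are measured with similar precision, but it can cost a great deal when they are not. A small change in how the random draw is generated avoids this problem.

\section{Introduction}
A draw from a posterior distribution is random, and this randomness can protect the people who supplied the data. \citet{das2026} quantified the protection for the area-level model of \citet{fay1979}. Their main result (their Theorem~2) is a R\'enyi differential privacy guarantee for the draw for one area. It assumes that the model variance is known and that all areas share one known sampling variance. For the intercept-only model they also allow unequal known sampling variances.

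They leave two problems open. One is to handle covariates and unequal variances together. The other, which they regard as the most important, is to account for the estimation of the variance components. In its absence they declare the estimates to be invariants, so the guarantee compares only databases that yield identical variance estimates. Changing a response will typically change these estimates. They also expect that a Bayesian treatment of the variances would increase the leakage substantially.

We address both problems. Our main result, Theorem~\ref{thm:main}, bounds the privacy loss of the unmodified hierarchical Bayes posterior with unknown model variance, for any design matrix and any sampling variances. With equal sampling variances, releasing all areas together with the model variance costs at most twice the bound of \citet{das2026} for the most sensitive single area. With unequal sampling variances there is a threshold. Below it the loss is bounded in the number of areas, and above it the worst-case loss grows linearly. A modified sampler has no such threshold, and its guarantee for all areas together is at least as strong as that single-area bound.

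Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:guarantees} contains the upper and lower bounds for the exact posterior (Theorems~\ref{thm:local}--\ref{thm:sharp}), the exact loss for a known model variance (Proposition~\ref{prop:known}), the modified sampler (Theorem~\ref{thm:reuse}), and the extension to estimated sampling variances (Theorem~\ref{thm:plugin}). Section~\ref{sec:applications} draws consequences for two surveys, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the supplement.

\section{Background}\label{sec:background}

\subsection{Differential Privacy}
We use the bounded form of differential privacy \citep[DP;][]{dwork2006}: $D\sim D'$ means that the two databases differ in the outcome of one respondent. For $\alpha>1$, the R\'enyi divergence is
\[
D_\alpha(\Pi\|\Pi')=\frac{1}{\alpha-1}\log\E_{\Pi}\big[(d\Pi/d\Pi')^{\alpha-1}\big].
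\]

\begin{definition}[R\'enyi DP and zero-concentrated DP \citep{mironov2017,bun2016}]
A mechanism $\mathcal M$ is $(\alpha,\varepsilon)$-RDP if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\varepsilon$ whenever $D\sim D'$. It is $\rho$-zCDP if it is $(\alpha,\alpha\rho)$-RDP for every $\alpha>1$.
\end{definition}

We use three facts from these two papers. Post-processing, possibly randomized, does not increase $D_\alpha$. The parameters $\rho$ add under adaptive composition. For a positive definite matrix $\Sigma$,
\begin{equation}\label{eq:gauss}
D_\alpha\big(N(\mu,\Sigma)\,\|\,N(\mu',\Sigma)\big)=\tfrac{\alpha}{2}(\mu-\mu')^T\Sigma^{-1}(\mu-\mu').
\end{equation}

\subsection{Differential Privacy and Posterior Sampling}
The early guarantees for posterior sampling require a log-likelihood that is bounded or Lipschitz in the data \citep{dimitrakakis2014,wang2015}. Later work exploits conjugacy \citep{geumlek2017,wang2019} or strong log-concavity \citep{minami2016,gopi2022}. Two recent papers are close to our setting. \citet{zhou2026} express the R\'enyi divergence between neighboring posteriors through exponential moments of the log-likelihood ratio, and they deduce zCDP when that ratio is uniformly sub-Gaussian. Their Gaussian examples use Gaussian priors. \citet{maciazek2026} treats Gaussian process posteriors, including leakage through a data-dependent covariance, with hyperparameters that are fixed and public.

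An unknown model variance turns the prior of the area means into a scale mixture of Gaussians, and the posterior need not be log-concave. That variance components can have multimodal posteriors is well known \citep{henn2014}. We start from the identity of \citet{zhou2026}. The new work consists in bounding the resulting posterior moments uniformly over the data and in determining when such bounds must grow with the number of areas.

\subsection{Small Area Estimation}
Let $y=(y_1,\dots,y_m)^T$ be the direct survey estimates. We write $\psi_i$ for the sampling variances and $A$ for the model variance ($\sigma_{y_i}^2$ and $\sigma_v^2$ in \citealp{das2026}). With $\Psi=\diag(\psi_1,\dots,\psi_m)$, the Fay-Herriot model is
\begin{equation}
y\mid\theta\sim N(\theta,\Psi),\qquad \theta\mid\beta,A\sim N(X\beta,AI).
\end{equation}
The $m\times p$ matrix $X$ has rows $x_i^T$ and full column rank, and $\nu=m-p\ge3$. The prior on $\beta$ is flat. The prior $\pi$ on $A$ is a nonzero measure on $[0,\infty)$ with $\int(1+A)^{-\nu/2}\pi(dA)<\infty$. A point mass corresponds to a known model variance, and the uniform prior on $[0,\infty)$ is a standard default \citep{morris2011}.

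Let the columns of the $m\times\nu$ matrix $K$ be an orthonormal basis of the orthogonal complement of the column space of $X$, chosen so that $K^T\Psi K=\diag(\lambda_1,\dots,\lambda_\nu)$. Every $\lambda_j$ lies in $[\psi_{\min},\psi_{\max}]$. With $V=\Psi+AI$, put
\begin{equation}\label{eq:P}
P_A=K(K^TVK)^{-1}K^T=V^{-1}-V^{-1}X(X^TV^{-1}X)^{-1}X^TV^{-1}.
\end{equation}
The posterior $\Pi_y$ of $(\theta,\beta,A)$ is proper for every $y$. Under it, $A$ has density proportional to the restricted likelihood \citep{harville1974}
\begin{equation}\label{eq:L}
L(A)=\prod_{j=1}^\nu(A+\lambda_j)^{-1/2}\exp\left(-\tfrac12y^TP_Ay\right)
\end{equation}
with respect to $\pi$, and
\begin{equation}\label{eq:cond}
\theta\mid A,y\sim N(y-\Psi P_Ay,\ \Sigma_A),\qquad \Sigma_A=\Psi-\Psi P_A\Psi .
\end{equation}
A posterior draw thus consists of a one-dimensional draw of $A$ followed by a Gaussian draw.

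\section{Privacy Guarantees}\label{sec:guarantees}
We work under two assumptions.
\begin{enumerate}
\item The covariates and survey weights are public, and $y_i$ depends only on the records of area $i$.
\item The sampling variances are public. This assumption is dropped in Section~\ref{sec:plugin}.
\end{enumerate}

\subsection{Setup and Mechanism Description}
Let $\Delta_k=\max_{D\sim D'}|y_k(D)-y_k(D')|$. For the H\'ajek estimator with weights $w_{kr}$ and outcomes in an interval of length $R$, one has $\Delta_k=R\max_rw_{kr}/\sum_rw_{kr}$ \citep{das2026}. The mechanism $\Theta$ releases one draw of $(\theta,\beta,A)$ from $\Pi_{y(D)}$. We measure its loss in units of
\begin{equation}\label{eq:rho0}
\rho_0=\max_{1\le k\le m}\frac{\Delta_k^2}{2\psi_k}.
\end{equation}

For comparison, let $A$ be known and $\psi_i\equiv\psi$. Theorem~2 of \citet{das2026} states that the draw for area $i$ alone is zCDP with parameter
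\begin{equation}\label{eq:DD}
\rho_i^{\mathrm{DD}}=\frac{[\max\{\Delta_i,\ B\max_k\Delta_k\}]^2}{2\sigma_i^2},\qquad B=\frac{\psi}{A+\psi},\quad \sigma_i^2=(\Sigma_A)_{ii}.
\end{equation}
Because $\sigma_i^2\le\psi$, the area with the largest sensitivity has $\rho_i^{\mathrm{DD}}=(\psi/\sigma_i^2)\rho_0\ge\rho_0$.

\subsection{Why Only One Area Matters}

\begin{theorem}[Privacy Loss for the Hierarchical Fay-Herriot Model]\label{thm:local}
For any prior $\pi$ as above, define the inflation factor
\[
\kappa_k=\sup_{y\in\mathbb R^m}\frac{\Var(\theta_k\mid y)}{\psi_k}.
\]
If $y$ and $y'$ differ only in coordinate $k$, then $D_\alpha(\Pi_y\|\Pi_{y'})$ equals the divergence between the two marginal posteriors of $\theta_k$, and
\begin{equation}\label{eq:local}
D_\alpha(\Pi_y\|\Pi_{y'})\le\alpha\,\kappa_k\frac{(y_k-y_k')^2}{2\psi_k}.
\end{equation}
For each $\alpha>1$, $\kappa_k$ is the smallest constant for which \eqref{eq:local} holds for all such pairs.
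\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-local} of the supplement.
\end{proof}

Once $\theta_k$ has been released, the other areas and the hyperparameters in the same draw reveal nothing further about a respondent in area $k$. If $A$ is known, $\kappa_k\le1$. If it is not, uncertainty about the amount of shrinkage adds to the posterior variance, and it is not evident that $\kappa_k$ is finite.

\subsection{R\'enyi DP with an Unknown Model Variance}
We take $\pi$ uniform on $[A_0,\infty)$ for a public $A_0\ge0$. The default prior has $A_0=0$. Define
\begin{equation}\label{eq:omega}
\tau=\frac{A_0+\psi_{\max}}{A_0+\psi_{\min}},\qquad
\omega=A_0+2\,\frac{\sum_j\lambda_j(A_0+\lambda_j)^{-2}}{\sum_j(A_0+\lambda_j)^{-2}}\ \ge\ A_0+2\psi_{\min}.
\end{equation}
Neither quantity depends on the responses.

\begin{theorem}[Privacy Guarantees with an Unknown Model Variance]\label{thm:main}
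Let $\pi$ be uniform on $[A_0,\infty)$, and let $X$ and $\Psi$ be arbitrary. The mechanism $\Theta$ is $(\alpha,\alpha\rho)$-RDP for every $\alpha>1$, and hence $\rho$-zCDP, with
\[
\rho=\max_k\kappa_k\frac{\Delta_k^2}{2\psi_k}.
\]
The inflation factors satisfy the following bounds.
\begin{enumerate}
\item[(i)] If $\psi_{\max}<\omega$, then $\kappa_k\le\omega/(\omega-\psi_k)$. In particular, $\kappa_k\le2/(2-\tau)$ if $\tau<2$.
\item[(ii)] If $\tau\le2$, then $\kappa_k\le12\,\nu^{1/3}$.
\item[(iii)] For every $\tau$, $\kappa_k\le1+2\nu\log(1+\tau)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-main} of the supplement.
\end{proof}

The main step is to replace $A$ by the log-determinant $\sum_j\log(A+\lambda_j)$. When $\psi_{\max}\le\omega$, the posterior of this parameter is log-concave for every data set. Moreover, its curvature grows with the residuals fast enough to cancel their effect on the posterior variance of $\theta_k$.

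\begin{remark}[Equal sampling variances]
If $\psi_i\equiv\psi$, then $\rho\le2\rho_0$. This is at most twice the bound \eqref{eq:DD} for the area $i$ with the largest sensitivity, and it is smaller than that bound when $\sigma_i^2<\psi/2$. It covers all $m$ areas and needs no knowledge of $A$.
\end{remark}

\subsection{Why the Threshold Cannot Be Removed}
Consider a sequence of designs with $m\to\infty$ and $p/m\to0$. Suppose that the sampling variances stay in a compact subinterval of $(0,\infty)$ and that their empirical distribution converges weakly to $G$. Put
\[
\omega_G=A_0+2\,\frac{\int\lambda(A_0+\lambda)^{-2}\,dG(\lambda)}{\int(A_0+\lambda)^{-2}\,dG(\lambda)},
\]
which is the limit of $\omega$.

\begin{theorem}[Lower Bounds for the Inflation Factor]\label{thm:sharp}
Suppose that area $k$ has a fixed sampling variance $\psi_k=\psi$ and leverage $h_{kk}=x_k^T(X^TX)^{-1}x_k\to0$. Let $\pi$ be any fixed prior with support $[A_0,\infty)$ such that $\int(1+A)^{-r}\pi(dA)<\infty$ for some $r$.
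\begin{enumerate}
\item[(i)] If $\psi<\omega_G$, then $\liminf\kappa_k\ge\omega_G/(\omega_G-\psi)$.
\item[(ii)] For the intercept-only model with $\Psi=\diag(2,1,\dots,1)$ and $\pi$ uniform on $[0,\infty)$, $\liminf\kappa_1/m^{1/3}>0$.
\item[(iii)] If $\psi>\omega_G$, then $\liminf\kappa_k/m>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-sharp} of the supplement.
\end{proof}

If $\limsup\psi_{\max}<\omega_G$, the first bound in Theorem~\ref{thm:main}(i) is therefore asymptotically exact, and no fixed prior with the same support improves on the uniform one. All three regimes occur in the intercept-only model with the default prior and $\Psi=\diag(\tau,1,\dots,1)$, where $\omega_G=2$:
\begin{equation}
\kappa_1\to\frac{2}{2-\tau}\quad(1\le\tau<2),\qquad
\kappa_1\asymp m^{1/3}\quad(\tau=2),\qquad
\kappa_1\asymp m\quad(\tau>2).
\end{equation}

\begin{remark}[Bounded outcomes]\label{rem:bounded}
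The factor $\kappa_k$ is a supremum over $\mathbb R^m$, but binary surveys approach it. Take a model with an intercept and the default prior, $N$ equally weighted binary responses per area, and sampling variances $\psi_i/N$. The posterior is equivariant under shifts and rescaling. The vector with entries $\sqrt N(y_i-1/2)$ ranges over a grid of mesh $N^{-1/2}$ that fills $\mathbb R^m$ as $N\to\infty$. By Lemma~\ref{lem:tilt} and continuity of the posterior variance, the best constant in \eqref{eq:local} over actual neighboring databases tends to $\kappa_k$.

With fixed sample sizes the growth in $m$ can saturate. In the intercept-only model with all $y_i$ in an interval of length $R$, the posterior of $\theta_k$ is a mixture of Gaussians with variances at most $\psi_k$ and means in that interval. By Hoeffding's lemma it is sub-Gaussian with variance proxy $\psi_k+R^2/4$. The first identity in Lemma~\ref{lem:tilt} then gives \eqref{eq:local} with $1+R^2/(4\psi_k)$ in place of $\kappa_k$, for every $\pi$.
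\end{remark}

\subsection{Exact Guarantees for a Known Model Variance}
The following short calculation settles the case of covariates with unequal known variances and serves as a benchmark for the next subsection.

\begin{proposition}[Exact loss for a general design with area-specific variances]\label{prop:known}
Let $A>0$ be known and write $\Sigma=\Sigma_A$. The smallest zCDP parameters of the draw for area $i$ and of the joint draw from \eqref{eq:cond} are
\[
\rho_i=\max_k\frac{\Sigma_{ik}^2\Delta_k^2}{2\psi_k^2\Sigma_{ii}},\qquad
\rho_{\mathrm{joint}}=\max_k\frac{\Sigma_{kk}\Delta_k^2}{2\psi_k^2}=\max_i\rho_i\le\rho_0 .
\]
Moreover, $\rho_{\mathrm{joint}}\to\rho_0$ as $A\to\infty$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:pf-known} of the supplement.
\end{proof}

For the intercept-only model, $\rho_i$ agrees with Proposition~1(i) of \citet{das2026}. Their joint bound has an additional cross-area term because they draw the areas independently from the marginal posteriors.

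\subsection{Connection to the Gaussian Mechanism}
By Theorem~\ref{thm:sharp}, changing to another fixed prior with full support does not remove the dependence on $m$. Changing the sampler does. Let $\xi$ and $\xi'$ be independent $N(0,I_m)$ vectors, and define the mechanism $\Theta^*$ as follows.
\begin{enumerate}
\item Form $z=y+\Psi^{1/2}\xi$.
\item Compute an estimate $\hat A\ge0$ from $z$, for example by REML with sampling variances $2\psi_i$.
\item Release $\hat A$ and $\tilde\theta(\hat A)$, where
\begin{equation}\label{eq:reuse}
\tilde\theta(A)=z-\Psi P_A\big(z-\sqrt A\,\xi'\big).
\end{equation}
\end{enumerate}
For fixed $A$, \eqref{eq:reuse} is the known method of sampling a Gaussian posterior by perturbing the data and the prior mean \citep{papandreou2010,bardsley2014}. Applying empirical Bayes shrinkage to the output of a Gaussian mechanism is also known \citep{balle2018,kim2026}. We combine the two. The perturbation $\xi$ is one that the posterior draw needs in any case, and reusing it in Step~2 protects the variance estimate as well.

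\begin{theorem}[Privacy and Accuracy of the Modified Sampler]\label{thm:reuse}
Let $X$ and $\Psi$ be arbitrary.
\begin{enumerate}
\item[(i)] For every measurable estimator in Step~2, $\Theta^*$ is $\rho_0$-zCDP. No smaller parameter is valid for all estimators.
\item[(ii)] For fixed $A$ and $y$, $\tilde\theta(A)$ has exactly the posterior distribution \eqref{eq:cond}.
\item[(iii)] Let $\hat A=\max\{0,\ \nu^{-1}(\|K^Tz\|^2-2\sum_j\lambda_j)\}$, the estimator of \citet{prasad1990} applied to $z$. If $y\sim N(X\beta,\Psi+AI)$ with $A>0$, then
\begin{equation}\label{eq:accuracy}
\E\sum_{i=1}^m\frac{\{\tilde\theta_i(\hat A)-\tilde\theta_i(A)\}^2}{\psi_i}
\le\frac{2(A+2\psi_{\max})^2}{A+\psi_{\min}}\left(\frac{10}{\psi_{\min}}+\frac1A\right).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-reuse} of the supplement.
\end{proof}

The right side of \eqref{eq:accuracy} depends on neither $m$ nor $X$. Averaged over areas, the release is thus within mean squared distance $O(1/m)$ of an exact draw at the true model variance. The privacy statement does not require the model to be correct.

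\subsection{Estimated Sampling Variances}\label{sec:plugin}
Now let $\psi_k=\psi_k(D)$ be computed from the records of area $k$ and clipped to a public interval with lower end $\psi_k^->0$. A floor of this kind is natural, because an estimated variance of zero would cause $y_k$ to be released exactly. In this subsection, $\tau$ is a bound on the ratio in \eqref{eq:omega} over all databases, and
\[
\rho_0=\max_k\frac{\Delta_k^2}{2\psi_k^-},\qquad
\gamma=\max_k\sup_{D\sim D'}\left|\frac{\psi_k(D)}{\psi_k(D')}-1\right|.
\]
Let $\bar\kappa(\tau)$ be the smallest of those bounds $2/(2-\tau)$, $12\nu^{1/3}$ and $1+2\nu\log(1+\tau)$ of Theorem~\ref{thm:main} that apply at $\tau$. This function is nondecreasing.

\begin{theorem}[Privacy Guarantees with Both Variance Components Unknown]\label{thm:plugin}\leavevmode
\begin{enumerate}
\item[(i)] Run $\Theta$ with the uniform prior on $[A_0,\infty)$ and the plug-in variances $\psi_k(D)$. For $1<\alpha<1/\gamma$ and $b=1/(1-\alpha\gamma)$, it is $(\alpha,\varepsilon)$-RDP with
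\[
\varepsilon=\frac{\alpha b^4}{2}\left[\sqrt{2\rho_0\,\bar\kappa(b\tau)}+\gamma\{\nu\log(1+b\tau)+5\}\right]^2 .
\]
\item[(ii)] For $v>0$, run all steps of $\Theta^*$ with the variances $\tilde\psi_k=\max\{\psi_k^-,\psi_k(D)e^{vZ_k}\}$, where the $Z_k$ are independent $N(0,1)$. This mechanism is $\{\rho_0+\gamma^2/(2v^2)\}$-zCDP, even if the $\tilde\psi_k$ are released too.
\item[(iii)] Let $y_k=\sum_ra_{kr}Y_{kr}$ be the H\'ajek estimator, with $a_{kr}=w_{kr}/\sum_lw_{kl}$ and $n_k\ge2$ respondents. If $\psi_k(D)$ is the clipped value of the linearization estimator $\frac{n_k}{n_k-1}\sum_ra_{kr}^2(Y_{kr}-y_k)^2$, then $\gamma\le6\rho_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-plugin} of the supplement.
\end{proof}

Part (i) involves no added noise and no invariant variance estimates. In the setting of (iii), with $m$, $\alpha$ and $\tau\ne2$ fixed, it gives $\varepsilon=\alpha\bar\kappa(\tau)\rho_0\{1+O(\sqrt{\rho_0})\}$ as $\rho_0\to0$. For large area samples, estimating the sampling variances therefore leaves the leading term of the bound unchanged. Part (ii) adds noise to the variance estimates. In return its loss, at most $\rho_0+18\rho_0^2/v^2$ in the setting of (iii), is free of $m$ and $\tau$.

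\section{Applications}\label{sec:applications}
\citet{das2026} fit intercept-only models to poverty rates from the American Community Survey (ACS, $m=2{,}462$) and to smoking rates from the Behavioral Risk Factor Surveillance System (BRFSS, $m=52$). We have not reanalyzed the microdata. The figures below follow from their rounded summaries and, like theirs, treat the sampling variances as public.

Both surveys lie above the threshold. For the intercept-only model with $A_0=0$, the weights in \eqref{eq:omega} decrease in $\lambda_j$, so $\omega$ is at most twice the mean of the $\lambda_j$, which equals the mean sampling variance. This gives $\omega\le7.9\times10^{-4}$ for the ACS and $\omega\le4.7\times10^{-3}$ for the BRFSS. The reported shrinkage factors and model variances imply $\psi_{\max}\approx3.3\times10^{-3}$ and $1.3\times10^{-2}$. We would therefore use $\Theta^*$ for both.

The two per-area quantities they report are the exact loss $\sigma_i^2\Delta_i^2/(2\psi_i^2)$ and the conservative bound $\Delta_i^2/(2\sigma_i^2)$. The geometric mean of these is $\Delta_i^2/(2\psi_i)$, so $\rho_0$ is at most the geometric mean of the two reported maxima. Table~\ref{tab:app} shows the result. Giving up the invariant on the model variance raises the joint guarantee by at most about one percent in the ACS and by at most a factor of about two in the BRFSS, where the guarantee was already weak.

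\begin{table}[htbp]
\centering
\caption{zCDP parameters in the two applications. The first three rows are reported by \citet{das2026}.}
\label{tab:app}
\begin{tabular}{llcc}
\toprule
Release & Model variance & ACS & BRFSS\\
\midrule
Worst single area, conservative bound & invariant & 1.55 & 72.1\\
Worst single area, exact & invariant & 1.51 & 17.4\\
All areas, independent draws & invariant & 1.51 & 17.8\\
\midrule
All areas, joint draw (Proposition~\ref{prop:known}) & invariant & 1.51 & 17.4\\
All areas and $\hat A$ (Theorem~\ref{thm:reuse}) & estimated & $\le1.53$ & $\le35.5$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Conclusions}\label{sec:discussion}
Posterior sampling in the Fay-Herriot model remains differentially private when the variance components are learned from the data. Whether learning the model variance is expensive can be read off from the design. If $\psi_{\max}<\omega$, the factor in area $k$ is at most $\omega/(\omega-\psi_k)$. Above the threshold, one outlying area can split the posterior between two very different amounts of shrinkage, and a single respondent then has a large influence on which of them is drawn. Estimating the model variance from the perturbed estimates inside the sampler removes this effect.

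Some limitations remain. We treat the survey weights as fixed, which excludes calibration and nonresponse adjustments that depend on the confidential outcomes. The guarantees for $\Theta$ concern an exact draw and do not cover a Markov chain that has not converged. Theorem~\ref{thm:main} is stated for uniform priors, and we have not optimized the constants in its parts (ii) and (iii). Theorem~\ref{thm:plugin} needs public clipping intervals, and its part (i) is numerically useful only when $\gamma\nu$ is small. Finally, $\Theta^*$ does not sample the hierarchical posterior exactly, and we proved its accuracy bound only for the moment estimator with public sampling variances.

\clearpage
\appendix
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\Large\bfseries Supplement\end{center}

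\section{Proofs}
Fix an area $k$ and let $e_k$ be the $k$th unit vector. Put $u=K^Ty$ and $g=K^Te_k$, so that $\|g\|\le1$. Write $t_j=t_j(A)=1/(A+\lambda_j)$ and
\[
Q(A)=y^TP_Ay=\sum_ju_j^2t_j,\qquad f(A)=(P_Ay)_k=\sum_jg_ju_jt_j .
\]
For a positive definite $M$, the matrix $M^{1/2}K(K^TMK)^{-1}K^TM^{1/2}$ is an orthogonal projection. Hence
\begin{equation}\label{eq:proj}
K(K^TMK)^{-1}K^T\preceq M^{-1}.
\end{equation}
Taking $M=V$ and then applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:basic}
(P_A)_{kk}=\sum_jg_j^2t_j\le\frac1{A+\psi_k},\qquad \psi_kf(A)^2\le Q(A).
\end{equation}
By \eqref{eq:cond} and the law of total variance,
\begin{equation}\label{eq:total}
\frac{\Var(\theta_k\mid y)}{\psi_k}=1-\psi_k\E\sum_jg_j^2t_j+\psi_k\Var f(A),
\end{equation}
where the moments on the right refer to the posterior of $A$. By \eqref{eq:basic}, the right side lies between $\psi_k\Var f$ and $1+\psi_k\Var f$.

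\subsection{Proof of Theorem~\ref{thm:local}}\label{sec:pf-local}
The first identity in the next lemma is that of \citet{zhou2026}; see \citet{geumlek2017} for exponential families.

\begin{lemma}[R\'enyi divergence along an exponential tilt]\label{lem:tilt}
Let $\Pi$ be a probability measure and $\ell$ a function such that $\Lambda(\eta)=\log\E_\Pi e^{\eta\ell}$ is finite on a neighborhood of $[1-\alpha,1]$. Put $d\Pi^\eta=e^{\eta\ell-\Lambda(\eta)}d\Pi$. Then, for some $\eta_1,\eta_2\in[1-\alpha,1]$,
\[
D_\alpha(\Pi\|\Pi^1)=\frac{\Lambda(1-\alpha)}{\alpha-1}+\Lambda(1)
=\frac{(\alpha-1)\Var_{\Pi^{\eta_1}}\ell+\Var_{\Pi^{\eta_2}}\ell}{2}.
\]
\end{lemma}
\begin{proof}
For the first identity, insert $d\Pi/d\Pi^1=e^{\Lambda(1)-\ell}$ into the definition of $D_\alpha$. For the second, expand $\Lambda(1-\alpha)$ and $\Lambda(1)$ around $0$ with second-order Lagrange remainders. We have $\Lambda(0)=0$, the linear terms cancel, and $\Lambda''(\eta)=\Var_{\Pi^\eta}\ell$.
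\end{proof}

Apply the lemma with $\Pi=\Pi_y$ and $\ell=(y_k'-y_k)\theta_k/\psi_k$. Then $\Pi^\eta=\Pi_{y+\eta(y'-y)}$, and $\Lambda$ is finite everywhere because all these posteriors are proper. The density ratio of $\Pi_y$ and $\Pi_{y'}$ is a function of $\theta_k$ alone, so it is also the density ratio of the marginals of $\theta_k$. This proves the first claim. Next, $\Var_{\Pi^\eta}\ell\le\kappa_k(y_k-y_k')^2/\psi_k$ for all $\eta$, which gives \eqref{eq:local}. Finally, the posterior variance is continuous in $y$, so as $y_k'\to y_k$,
\[
\frac{D_\alpha(\Pi_y\|\Pi_{y'})}{\alpha(y_k-y_k')^2/(2\psi_k)}\to\frac{\Var(\theta_k\mid y)}{\psi_k}.
\]
No constant smaller than $\kappa_k$ is therefore possible. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}
The privacy statement follows from Theorem~\ref{thm:local}, so it remains to bound $\kappa_k$. If $u=0$, then $f=0$ and \eqref{eq:total} is at most $1$. We assume $u\neq0$ in Lemma~\ref{lem:convex} and in the conclusion.

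\subsubsection{The residual quadratic form}

\begin{lemma}[Exponential moment of $Q$]\label{lem:Q}
For every $y$, $\E e^{Q/4}\le(1+\tau)^{\nu/2}$. Consequently,
\[
\E Q\le2\nu\log(1+\tau),\qquad (\E Q^2)^{1/2}\le2\nu\log(1+\tau)+6 .
\]
\end{lemma}
\begin{proof}
The map $A\mapsto A'=2A+\psi_{\max}$ sends $[A_0,\infty)$ into itself, and
\[
2(A+\lambda_j)\le A'+\lambda_j\le(1+\tau)(A+\lambda_j).
\]
Thus $Q(A')\le Q(A)/2$ and $L(A')\ge(1+\tau)^{-\nu/2}L(A)e^{Q(A)/4}$. Integrating,
\[
\int_{A_0}^\infty L(A)\,dA\ge\int_{A_0}^\infty L(2A+\psi_{\max})\,dA\ge(1+\tau)^{-\nu/2}\int_{A_0}^\infty L(A)e^{Q(A)/4}\,dA .
\]
This is the first claim, and Jensen's inequality bounds $\E Q$. With $q=2\nu\log(1+\tau)$, Markov's inequality gives $\Pr(Q>q+x)\le e^{-x/4}$. Hence $\E(Q-q)_+^2\le32$, which proves the last bound.
\end{proof}

\subsubsection{Log-concavity in the log-determinant}
We need the one-dimensional inequality of \citet{brascamp1976} on a half-line. To make the boundary term explicit, we include the standard proof by Hoeffding's covariance identity; see \citet{saumard2014} for background.

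\begin{lemma}[Brascamp--Lieb inequality]\label{lem:BL}
Let $S$ have density $\phi\propto e^{-W}$ on $[s_0,\infty)$, where $W$ is $C^2$, $W'$ is bounded, and $W''>0$ on $(s_0,\infty)$. If $h$ is absolutely continuous with Lebesgue integrable derivative, then $\Var h(S)\le\E[h'(S)^2/W''(S)]$.
\end{lemma}
\begin{proof}
The kernel $C(s,r)=\Cov(1\{S>s\},1\{S>r\})$ is symmetric and nonnegative. By Fubini's theorem and the inequality between the arithmetic and geometric means,
\[
\Var h(S)=\iint C(s,r)h'(s)h'(r)\,dr\,ds\le\iint C(s,r)\,h'(s)^2\frac{W''(r)}{W''(s)}\,dr\,ds .
\]
Since $W'\phi=-\phi'$ and $\phi$ vanishes at infinity,
\[
\int C(s,r)W''(r)\,dr=\Cov(1\{S>s\},W'(S))=\phi(s)-\Pr(S>s)\phi(s_0)\le\phi(s).\qedhere
\]
\end{proof}

For $l=1,2,3$ let $T_l(A)=\sum_jt_j^l$, and put $\omega(A)=2T_1/T_2-A$. Since $T_1=\sum_j(A+\lambda_j)t_j^2$, we have $\omega(A_0)=\omega$. Also $T_1'=-T_2$, $T_2'=-2T_3$, and $T_2^2\le T_1T_3$ by the Cauchy--Schwarz inequality. Therefore
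\begin{equation}\label{eq:slope}
\omega'(A)=\frac{4T_1T_3}{T_2^2}-3\ge1 .
\end{equation}
Change variables to $s=\sum_j\log(A+\lambda_j)$, and let a dot denote $d/ds=T_1^{-1}d/dA$. By \eqref{eq:L}, the posterior density of $s$ is proportional to $e^{-W}$, where
\[
W=\tfrac12s+\tfrac12Q+\log T_1 .
\]

\begin{lemma}[Curvature bound]\label{lem:convex}
Let $\psi_{\max}\le\omega$ and $u\ne0$. Then $\dot W$ is bounded, and for $A>A_0$ we have $\ddot W>0$ and
\[
\frac{\dot f^2}{\ddot W}\le\sum_jg_j^2\left(t_j+\frac1{\omega(A)-\lambda_j}\right).
\]
\end{lemma}
\begin{proof}
We have $\dot t_j=-t_j^2/T_1$ and $\frac{d}{ds}\log T_1=-T_2/T_1^2$. Both are bounded, so $\dot W$ is bounded. Differentiating again and using $T_2/T_1=2/\{A+\omega(A)\}$,
\[
\frac{d^2}{ds^2}\log T_1=\frac{2(T_1T_3-T_2^2)}{T_1^4}\ge0,\qquad
\ddot t_j=\frac{t_j^2}{T_1^2}\left(2t_j-\frac{T_2}{T_1}\right)=\frac{2t_j^3}{T_1^2}\,\frac{\omega(A)-\lambda_j}{A+\omega(A)} .
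\]
By \eqref{eq:slope}, $\omega(A)-\lambda_j\ge A-A_0>0$. Hence $\ddot W\ge\frac12\sum_ju_j^2\ddot t_j>0$. The Cauchy--Schwarz inequality now gives
\[
\dot f^2=\Big(\sum_jg_ju_j\dot t_j\Big)^2\le\ddot W\sum_jg_j^2\,\frac{2\dot t_j^2}{\ddot t_j}.
\]
The claim follows because
\[
\frac{2\dot t_j^2}{\ddot t_j}=t_j\,\frac{A+\omega(A)}{\omega(A)-\lambda_j}=t_j+\frac1{\omega(A)-\lambda_j}.\qedhere
\]
\end{proof}

\subsubsection{Conclusion}

\paragraph{Claim (i).}
Each $t_j$ is bounded and monotone, so $\dot f$ is integrable. Lemmas~\ref{lem:BL} and~\ref{lem:convex}, together with $\omega(A)\ge\omega$, give
\[
\Var f\le\E\sum_jg_j^2t_j+\sum_j\frac{g_j^2}{\omega-\lambda_j}.
\]
The first sum cancels in \eqref{eq:total}. The second is at most $1/(\omega-\psi_k)$, by \eqref{eq:proj} with $M=\omega I-\Psi$. Thus $\kappa_k\le1+\psi_k/(\omega-\psi_k)=\omega/(\omega-\psi_k)$. If $\tau<2$, then
\[
\omega-\psi_{\max}\ge A_0+2\psi_{\min}-\psi_{\max}=(2-\tau)(A_0+\psi_{\min})>0 .
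\]
Since $\psi_k\le\tau(A_0+\psi_{\min})$, we obtain $\kappa_k\le1+\tau/(2-\tau)=2/(2-\tau)$.

\paragraph{Claim (ii).}
If $\tau\le2$, then $\psi_{\max}\le\omega$. Put $\eta=\nu^{-1/3}$ and $A_1=A_0+\eta(A_0+\psi_{\min})$. Split $f=f_1+f_2$, where
\[
f_1(A)=f(\min\{A,A_1\})-f(A_1),\qquad f_2(A)=f(\max\{A,A_1\}).
\]
For $A<A_1$ we have $f_1(A)=\sum_jg_ju_jt_j(A)\,(A_1-A)t_j(A_1)$ and $0\le(A_1-A)t_j(A_1)\le\eta$. As in \eqref{eq:basic}, this gives $\psi_kf_1^2\le\eta^2Q$. By Lemma~\ref{lem:Q}, $\psi_k\Var f_1\le2\eta^2\nu\log3$.

The derivative of $f_2$ vanishes for $A<A_1$ and equals that of $f$ for $A>A_1$. In the latter range, $\omega(A)-\lambda_j\ge A_1-A_0\ge\eta\psi_k/2$. Lemmas~\ref{lem:BL} and~\ref{lem:convex} and \eqref{eq:basic} give $\psi_k\Var f_2\le1+2/\eta$. Since $\Var f\le2\Var f_1+2\Var f_2$,
\[
\kappa_k\le3+(4\log3+4)\nu^{1/3}\le12\nu^{1/3}.
\]

\paragraph{Claim (iii).}
By \eqref{eq:basic}, $\psi_k\Var f\le\E Q$. Now apply \eqref{eq:total} and Lemma~\ref{lem:Q}. \qed

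\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:pf-sharp}
For claims (i) and (iii) we use the data $y=\sqrt{\nu\zeta}\,e_k$ with $\zeta>0$. Then $f(A)=\sqrt{\nu\zeta}\,(P_A)_{kk}$, and the posterior of $A$ is proportional to $e^{-\nu J_m(A,\zeta)/2}\pi(dA)$, where
\[
J_m(A,\zeta)=\frac1\nu\sum_j\log(A+\lambda_j)+\zeta(P_A)_{kk}.
\]
Define
\[
J(A,\zeta)=\int\log(A+\lambda)\,dG(\lambda)+\frac{\zeta}{A+\psi}.
\]

\begin{lemma}[Posterior concentration]\label{lem:laplace}
We have $(P_A)_{kk}\to1/(A+\psi)$ uniformly in $A\ge A_0$. Let $\zeta_m\to\zeta$, and let $U$ be a relatively open subset of $[A_0,\infty)$ that contains all minimizers of $J(\cdot,\zeta)$. Then the posterior probability of $U$ at $\zeta_m$ tends to one.
\end{lemma}
\begin{proof}
By \eqref{eq:P} and $X^TV^{-1}X\succeq X^TX/(A+\psi_{\max})$,
\[
0\le\frac1{A+\psi}-(P_A)_{kk}\le\frac{A+\psi_{\max}}{(A+\psi)^2}\,h_{kk}.
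\]
This proves the first claim. Cauchy's interlacing theorem gives $\psi_{(j)}\le\lambda_{(j)}\le\psi_{(j+p)}$ for the ordered values. As $p/m\to0$, the empirical distribution of the $\lambda_j$ also converges to $G$. The functions $\lambda\mapsto\log(A+\lambda)$ share one Lipschitz constant on the compact interval that contains the variances. Hence $J_m(\cdot,\zeta_m)-J(\cdot,\zeta)\to0$ uniformly on $[A_0,\infty)$.

Let $J_*$ be the minimum of $J=J(\cdot,\zeta)$. Since $J$ is continuous and $J-\log(1+A)$ is bounded, there is $c>0$ such that $J\ge J_*+c+c\log(1+A)$ outside $U$. The set $\{J<J_*+c/2\}$ has positive prior mass by the support assumption. The posterior mass outside $U$ is therefore at most
\[
e^{-\nu\{c/4-o(1)\}}\,\frac{\int(1+A)^{-c\nu/2}\pi(dA)}{\pi(J<J_*+c/2)},
\]
which tends to zero.
\end{proof}

In the rest of this proof, $T_l(A)=\int(A+\lambda)^{-l}dG(\lambda)$ and $\omega_G(A)=2T_1/T_2-A$. As in \eqref{eq:slope}, $\omega_G(A_0)=\omega_G$ and $\omega_G'(A)\ge1$. With $F(A)=(A+\psi)^2T_1(A)$,
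\begin{equation}\label{eq:F}
\frac{\partial J}{\partial A}=\frac{F(A)-\zeta}{(A+\psi)^2},\qquad F'(A)=(A+\psi)\,T_2(A)\,\{\omega_G(A)-\psi\}.
\end{equation}

\paragraph{Claim (i).}
Here $F$ is strictly increasing. For $a>A_0$ and $\zeta=F(a)$, the unique minimizer of $J(\cdot,\zeta)$ is $a$. For these data, \eqref{eq:cond} and Lemma~\ref{lem:laplace} give
\[
\frac{y_k}{\sqrt\nu}=(a+\psi)\sqrt{T_1(a)},\qquad
\frac{\E(\theta_k\mid y)}{\sqrt\nu}=\frac{y_k}{\sqrt\nu}\{1-\psi\,\E(P_A)_{kk}\}\to a\sqrt{T_1(a)}.
\]
The posteriors form an exponential family in $y_k$, so $\partial\E(\theta_k\mid y)/\partial y_k=\Var(\theta_k\mid y)/\psi\le\kappa_k$. For $a'>a>A_0$, the mean value theorem yields
\[
\liminf\kappa_k\ge\frac{a'\sqrt{T_1(a')}-a\sqrt{T_1(a)}}{(a'+\psi)\sqrt{T_1(a')}-(a+\psi)\sqrt{T_1(a)}}.
\]
As $a'\downarrow a$, the right side tends to
\[
\frac{2T_1(a)-aT_2(a)}{2T_1(a)-(a+\psi)T_2(a)}=\frac{\omega_G(a)}{\omega_G(a)-\psi}.
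\]
Letting $a\downarrow A_0$ proves the claim.

\paragraph{Claim (ii).}
Here $k=1$ and $K^T\Psi K=I+gg^T$ with $\|g\|^2=1-1/m$. One eigenvalue is $\lambda=2-1/m$, with eigenvector $g$, and the others equal $1$. Take $y=2\sqrt m\,e_1$. Then
\[
f(A)=\frac{2\nu}{\sqrt m\,(A+\lambda)},\qquad
L(A)=(1+A)^{-(\nu-1)/2}(A+\lambda)^{-1/2}e^{-2\nu/(A+\lambda)}.
\]
Put $H(A)=\log(1+A)+4/(A+2)-2$. The ratio of $L(A)$ to $e^{-\nu}e^{-\nu H(A)/2}$ lies in $[e^{-1}/\sqrt2,\,1]$ for all $A\ge0$. We have $H(0)=0$ and $H'(A)=A^2/\{(1+A)(A+2)^2\}$. Hence $A^3/54\le H(A)\le A^3/12$ on $[0,1]$, and $H(A)\ge c\log(1+A)$ on $[1,\infty)$. Here and below, $c$ denotes positive absolute constants.

It follows that $\int_0^\infty e^{-\nu H/2}dA=O(\nu^{-1/3})$. For large $m$, the posterior density of $A$ is therefore at least $c\nu^{1/3}$ on $[0,\nu^{-1/3}]$. On that interval $f'\le-c\sqrt m$. With independent posterior copies $A$ and $A'$, \eqref{eq:total} gives
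\[
\kappa_1\ge2\Var f=\E\{f(A)-f(A')\}^2\ge c\,m\,\nu^{-2/3}\ge c\,m^{1/3}.
\]

\paragraph{Claim (iii).}
Let $A_*>A_0$ solve $\omega_G(A_*)=\psi$. By \eqref{eq:F}, $F$ decreases strictly on $[A_0,A_*]$ and increases afterwards. Any stationary point of $J(\cdot,\zeta)$ in $(A_0,A_*)$ is thus a strict local maximum. For every $\zeta$, all minimizers consequently lie in $\{A_0\}\cup[A_*,\infty)$.

Fix $0<\zeta_-<F(A_*)$ and $\zeta_+>F(A_0)$. At $\zeta_-$ the only minimizer is $A_0$, and at $\zeta_+$ the point $A_0$ is not a minimizer. Let $d=A_*-A_0$. By Lemma~\ref{lem:laplace}, the posterior probability of $[A_0,A_0+d/2]$ tends to $1$ at $\zeta_-$ and to $0$ at $\zeta_+$. This probability is continuous in $\zeta$, so for large $m$ it equals $1/2$ at some $\zeta_m\in[\zeta_-,\zeta_+]$.

Applying Lemma~\ref{lem:laplace} along convergent subsequences of $(\zeta_m)$ shows that the mass of $[A_0+d/3,A_0+2d/3]$ at $\zeta_m$ tends to zero. The mass on either side of this interval therefore tends to $1/2$. By \eqref{eq:total}, $\kappa_k\ge\psi\nu\zeta_m\Var\{(P_A)_{kk}\}$. Hence
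\[
\liminf\frac{\kappa_k}{\nu}\ge\frac{\psi\zeta_-}{4}\left(\frac1{A_0+d/3+\psi}-\frac1{A_0+2d/3+\psi}\right)^2>0 .
\]
Since $\nu/m\to1$, the proof is complete. \qed

\subsection{Proof of Proposition~\ref{prop:known}}\label{sec:pf-known}
The mean in \eqref{eq:cond} is $\Sigma\Psi^{-1}y$. Changing $y_k$ by $d$ shifts it by $d\,\Sigma e_k/\psi_k$ and leaves the covariance unchanged. By \eqref{eq:proj}, $\Psi-\Psi V^{-1}\Psi\preceq\Sigma\preceq\Psi$, so $\Sigma$ is positive definite and tends to $\Psi$ as $A\to\infty$. By \eqref{eq:gauss}, the divergence is $\alpha d^2\Sigma_{ik}^2/(2\psi_k^2\Sigma_{ii})$ for area $i$ and $\alpha d^2\Sigma_{kk}/(2\psi_k^2)$ for the joint draw. Maximizing over $k$ and over neighboring databases gives both formulas. Finally, $\Sigma_{ik}^2/\Sigma_{ii}\le\Sigma_{kk}$ with equality at $i=k$, so $\max_i\rho_i=\rho_{\mathrm{joint}}$. \qed

\subsection{Proof of Theorem~\ref{thm:reuse}}\label{sec:pf-reuse}

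\paragraph{Claims (i) and (ii).}
Given $y$, the vector $\tilde\theta(A)=(I-\Psi P_A)z+\sqrt A\,\Psi P_A\xi'$ is Gaussian with mean $y-\Psi P_Ay$. Since $P_AVP_A=P_A$, its covariance is
\[
(I-\Psi P_A)\Psi(I-P_A\Psi)+A\Psi P_A^2\Psi=\Psi-2\Psi P_A\Psi+\Psi P_AVP_A\Psi=\Sigma_A .
\]
This proves (ii). By \eqref{eq:gauss}, releasing $z$ is $\rho_0$-zCDP. The output of $\Theta^*$ is a function of $z$ and the independent vector $\xi'$, so it is $\rho_0$-zCDP as well. For constant estimators $\hat A\equiv A$ with $A\to\infty$, claim (ii) and Proposition~\ref{prop:known} show that $\rho_0$ cannot be lowered.

\paragraph{Claim (iii).}
Put $\bar z=K^Tz$ and $\bar\xi=K^T\xi'$. All their coordinates are independent, with $\bar\xi_j\sim N(0,1)$ and $\bar z_j\sim N(0,s_j)$, where $s_j=A+2\lambda_j$. Let $\bar A=\nu^{-1}\sum_j(\bar z_j^2-2\lambda_j)$. Then $\E\bar A=A$, $|\hat A-A|\le|\bar A-A|$, and
\begin{equation}\label{eq:varA}
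\Var\bar A=\frac2{\nu^2}\sum_js_j^2\le\frac{2(A+2\psi_{\max})^2}{\nu}.
\end{equation}
A $\chi_1^2$ variable $\chi$ satisfies $\E[(\chi-1)^2\chi]=10$. Expanding the square therefore gives
\begin{equation}\label{eq:mixed}
\E[(\bar A-A)^2\bar z_j^2]=\frac{s_j}{\nu^2}\Big(10s_j^2+2\sum_{l\ne j}s_l^2\Big)\le5s_j\Var\bar A .
\end{equation}
Write $t_j=t_j(A)$ and $\hat t_j=t_j(\hat A)$. We have $\tilde\theta(\hat A)-\tilde\theta(A)=\Psi Kd$, where
\[
d_j=(\hat A-A)t_j\hat t_j\bar z_j+\big(\hat A^{1/2}\hat t_j-A^{1/2}t_j\big)\bar\xi_j .
\]
The left side of \eqref{eq:accuracy} equals $\sum_j\lambda_j\E d_j^2$. The cross term in $\E d_j^2$ vanishes because $\bar\xi_j$ is centered and independent of $z$.

For the first term of $d_j$, use $\lambda_j\hat t_j^2\le1/\psi_{\min}$, $s_jt_j\le2$ and \eqref{eq:mixed}. Its contribution to $\lambda_j\E d_j^2$ is at most $10t_j\Var\bar A/\psi_{\min}$. For the second term,
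\[
\hat A^{1/2}\hat t_j-A^{1/2}t_j=t_j\hat t_j\big(\hat A^{1/2}-A^{1/2}\big)\big\{\lambda_j-(A\hat A)^{1/2}\big\}.
\]
The square of the last factor is at most $1/(t_j\hat t_j)$. Also $\lambda_j\hat t_j\le1$ and $(\hat A^{1/2}-A^{1/2})^2\le(\hat A-A)^2/A$. The contribution of the second term is thus at most $t_j\Var\bar A/A$. Summing over $j$ and using $t_j\le1/(A+\psi_{\min})$ and \eqref{eq:varA} gives \eqref{eq:accuracy}. \qed

\subsection{Proof of Theorem~\ref{thm:plugin}}\label{sec:pf-plugin}

\paragraph{Claim (i).}
Let $D\sim D'$ differ in area $k$, with summaries $(y_k,\psi)$ and $(y_k',\psi')$ there. Apply Lemma~\ref{lem:tilt} to the posterior $\Pi$ under $D$, with
\[
\ell=\frac{(\theta_k-y_k)^2}{2\psi}-\frac{(\theta_k-y_k')^2}{2\psi'}.
\]
Define $\psi_\eta$ and $y_\eta$ by
\[
\frac1{\psi_\eta}=\frac{1-\eta}{\psi}+\frac{\eta}{\psi'},\qquad
\frac{y_\eta}{\psi_\eta}=\frac{(1-\eta)y_k}{\psi}+\frac{\eta y_k'}{\psi'}.
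\]
For $|\eta|\le\alpha$ we have $|\psi/\psi_\eta-1|\le\alpha\gamma<1$, and so $1/b\le\psi_\eta/\psi\le b$. For these $\eta$, $\Lambda(\eta)$ is finite and $\Pi^\eta$ is the Fay-Herriot posterior in which area $k$ has summary $(y_\eta,\psi_\eta)$. Its variance ratio is at most $b\tau$. In particular, $\Pi^1$ is the posterior under $D'$.

With $Z=(\theta_k-y_\eta)/\sqrt{\psi_\eta}$, expanding $\ell$ around $y_\eta$ gives
\[
\ell=\text{const}+\frac{\psi_\eta^{3/2}(y_k'-y_k)}{\psi\psi'}\,Z+\psi_\eta\left(\frac1\psi-\frac1{\psi'}\right)\frac{Z^2}{2}.
\]
Since $\psi/\psi'\le1+\gamma\le b$, the coefficient of $Z$ is at most $b^2\Delta_k/\sqrt{\psi'}\le b^2\sqrt{2\rho_0}$ in absolute value. The coefficient of $Z^2/2$ is at most $b\gamma$ in absolute value.

Under $\Pi^\eta$, Theorem~\ref{thm:main} gives $\Var Z\le\bar\kappa(b\tau)$. Given $A$, the variable $Z$ is Gaussian with variance at most $1$ and squared mean at most $Q$, by \eqref{eq:cond} and \eqref{eq:basic} applied to the tilted summaries. Thus $\E(Z^4\mid A)\le Q^2+6Q+3\le(Q+3)^2$. Lemma~\ref{lem:Q} shows that the standard deviation of $Z^2/2$ is at most $\nu\log(1+b\tau)+5$. By the triangle inequality for standard deviations,
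\[
\Var_{\Pi^\eta}\ell\le b^4\left[\sqrt{2\rho_0\,\bar\kappa(b\tau)}+\gamma\{\nu\log(1+b\tau)+5\}\right]^2 .
\]
Lemma~\ref{lem:tilt} now gives the claim.

\paragraph{Claim (ii).}
Between neighboring databases, the vector $(\log\psi_k(D))_k$ changes in one coordinate by at most $\log(1+\gamma)\le\gamma$. By \eqref{eq:gauss} and post-processing, releasing $(\tilde\psi_k)_k$ is $\gamma^2/(2v^2)$-zCDP. For each fixed value of this vector, Theorem~\ref{thm:reuse}(i) and $\tilde\psi_k\ge\psi_k^-$ show that $\Theta^*$ is $\rho_0$-zCDP. The claim follows by adaptive composition.

\paragraph{Claim (iii).}
Drop the area index, and let $S=\sum_la_l^2(Y_l-y)^2$ and $a=\max_la_l$, so that $\Delta=aR$. Then
\[
\frac{\partial S}{\partial Y_r}=2a_r^2(Y_r-y)-2a_r\sum_la_l^2(Y_l-y).
\]
We have $Y_r-y=(1-a_r)(Y_r-y_{-r})$, where $y_{-r}$ is the weighted mean of the other outcomes. The integral of $|Y_r-y|$ over the range of $Y_r$ is therefore at most $R^2/2$. The sums $\sum_la_l(Y_l-y)_+$ and $\sum_la_l(Y_l-y)_-$ both equal half the weighted mean absolute deviation, so each is at most $R/4$. Hence $|\sum_la_l^2(Y_l-y)|\le aR/4$.

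Integrating the derivative shows that one record changes $S$ by at most $a^2R^2+a^2R^2/2=3\Delta^2/2$. Since $n/(n-1)\le2$ and clipping is $1$-Lipschitz, $|\psi_k(D)-\psi_k(D')|\le3\Delta_k^2$. Dividing by $\psi_k(D')\ge\psi_k^-$ gives $\gamma\le6\rho_0$. \qed

\end{document}
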